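\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RA}{\mathcal{R}_A}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Exact Convergence Conditions for the Stochastic Kaczmarz Algorithm under Arbitrary Row Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when the stochastic Kaczmarz algorithm of Thoppe, Borkar and Manjunath converges, with no assumption on the rank of the matrix, the order of the rows or the noise. On every sample path and over every horizon, the largest distance between the noisy and the noise-free iterates equals, up to constant factors, an explicit functional of the noise in finitely many directions. This yields a necessary and sufficient condition for convergence, from which no direction can be omitted. For IID measurements and decreasing stepsizes, we deduce that convergence under IID row selection implies convergence under every adaptive selection rule, provided the rows that receive infinite total stepsize span the row space. For stepsizes $k^{-1/p}$, $p\ge1$, the exact condition on the measurements is a finite $p$-th moment.
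\end{abstract}

\section{Introduction}

\subsection{Kaczmarz algorithm}

The method of Kaczmarz \cite{Kac} solves a linear system by correcting one equation at a time. Thoppe, Borkar and Manjunath \cite{TBM} introduced a stochastic approximation version (SAK), in which each correction uses a fresh noisy measurement. Their main result, Theorem 2 of \cite{TBM}, says that SAK converges almost surely to the limit of the deterministic method. It assumes full row rank, IID row selection, IID measurements of finite variance, and stepsizes that are square summable but not summable. They also indicate extensions to dependent selection in which every row has positive frequency.

Three lines of work bear on this result. The first weakens the assumptions on the noise and keeps a regular choice of rows. Randomized Kaczmarz methods \cite{SV,MM} sample the rows from a prescribed law. For a fixed mean field, Nguyen et al.\ \cite{NNNM} prove almost sure convergence under martingale noise with a $p$-th moment, $p>1$, and nonincreasing $p$-summable stepsizes. Necessary and sufficient conditions on a sample path of the noise are due to Wang, Chong and Kulkarni \cite{WCK} for a fixed mean field, and to Kouritzin \cite{Kou} for linear recursions whose matrices obey a law of large numbers.

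The second line allows an irregular choice of rows. The o.d.e.\ theory of asynchronous schemes \cite{Bor,YWS} asks for comparable update frequencies. Tsitsiklis \cite{Tsi} avoids this by using a maximum norm contraction or monotonicity, which SAK lacks in general. For the stochastic gradient identification algorithm, which for unit regressors is SAK with stepsizes of order $1/k$, Chen and Guo \cite{CG} reduce consistency under square integrable martingale noise to convergence of the noise-free recursion. The best explicit condition we know, due to Yao and Zhang \cite{YZ}, is that the information matrix have condition number $O((\log k)^\alpha)$ with $\alpha<1$. The regressors in \cite{CG,YZ} need not come from a finite set.

The third line is deterministic and allows any order. Noise-free convergence under divergent sums of weights goes back to Aharoni and Censor \cite{AC}. Meshulam \cite{Mes} showed that relaxed projections onto finitely many affine subspaces stay bounded; see Bauschke and Tung \cite{BT} for Hilbert spaces, and Reem and Censor \cite{RC} for summable perturbations. G\"unt\"urk and Thao \cite{GT} showed that orbits of relaxed projections onto finitely many linear subspaces of $\R^N$ have finite length. We build on this fact.

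\subsection{Network tomography}

In network tomography \cite{Var} one observes components of $Y=AX+W$, where $A$ is a path-link matrix, $X$ holds the link delays and $W$ is centred noise. The aim is to learn $\E X$. The order in which paths are observed is often set by the traffic. A path may be silent for long periods, may be seen with vanishing frequency, or may be chosen in reaction to earlier delays. The delays may also be heavy tailed. Recent work treats adversarially corrupted measurements under a redundancy condition on $A$ \cite{Roy}. Our concern is an arbitrary order of observation, for every $A$.

\subsection{Summary of our work}

Theorem~\ref{thm:main} bounds the error of SAK above and below by the same functional of the noise, with constants that do not depend on the order of the rows. It gives a necessary and sufficient condition for convergence on each sample path. Unlike the conditions in \cite{WCK,Kou}, this one needs no limiting mean field or averaged matrix. To our knowledge it is the first exact noise condition for arbitrary row order. The main step splits the adjoint orbit into finitely many fixed directions, without cancellation in any row and with coefficients of bounded variation.

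Three probabilistic results follow. Theorem~\ref{thm:mart} covers martingale noise and adaptively chosen rows and stepsizes; it contains the theorem of \cite{TBM}. Theorem~\ref{thm:iid} gives the exact condition for IID measurements and decreasing stepsizes, and shows that no adaptive rule demands more of the noise than IID selection does. Theorem~\ref{thm:rate} gives the exact order of the error when the rows are observed at very different rates.

\section{Model and problem description}\label{sec:model}

\subsection{Basic notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and a prime for the transpose. The matrix $A\in\R^{m\times N}$ has rows $a_1,\dots,a_m$, scaled to unit norm and treated as column vectors. Its row space is $\RA$ and its rank $r\ge1$ is arbitrary. Fix $b$ in the range of $A$; in tomography, $b=\E Y$.

At step $k\ge0$ we receive an index $Z_{k+1}\in[m]$ and a measurement $\mathcal Y_{k+1}$ of $b(Z_{k+1})$. We say that the step \emph{visits} row $Z_{k+1}$, and call $\{Z_k\}$ the \emph{schedule}. The SAK algorithm is
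\begin{equation}\label{eq:sak}
x_{k+1}=x_k+\eta_k\big[\mathcal Y_{k+1}-\ip{a_{Z_{k+1}}}{x_k}\big]a_{Z_{k+1}} .
\end{equation}
Its target $x^*$ is the projection of $x_0$ onto $\{u:Au=b\}$. This is the only solution in $x_0+\RA$, and it is the limit of the classical Kaczmarz method.

Our one standing assumption is that
\[
0\le\eta_k\le\bar\eta\quad\text{for a fixed }\bar\eta\in[1,2).
\]
The iterates stay in $x_0+\RA$, so a restart from any iterate has the same target. Finitely many larger stepsizes therefore do not affect the limit statements.

Put $g_k=a_{Z_{k+1}}$, $\varepsilon_k=\mathcal Y_{k+1}-b(Z_{k+1})$ and $e_k=x_k-x^*\in\RA$. Then
\begin{equation}\label{eq:err}
e_{k+1}=P_ke_k+\eta_k\varepsilon_kg_k,\qquad P_k:=\mathrm{Id}-\eta_kg_kg_k'.
\end{equation}
Each $P_k$ is symmetric and nonexpansive. Let $\Phi(t,s)=P_{t-1}\cdots P_s$, with $\Phi(s,s)=\mathrm{Id}$.

\subsection{Schedules}

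A \emph{window} is a finite interval of steps $I=[s,t)$. The total stepsize that row $i$ receives in $I$ is
\[
\tau_i(I)=\sum_{k\in I}\eta_k\mathbf 1\{Z_{k+1}=i\}.
\]
Row $i$ is \emph{persistent} if $\tau_i([0,\infty))=\infty$. The excitation condition we use is the following.

\medskip
(E) The persistent rows span $\RA$.
\medskip

A window $I$ is a \emph{sweep} if the rows with $\tau_i(I)\ge1$ span $\RA$. Let $n(s,t)$ be the largest number of disjoint sweeps in $[s,t)$. Under (E), $n(s,t)\to\infty$ as $t\to\infty$.

Given the sequences $\{Z_k\},\{\eta_k\},\{\mathcal Y_k\}$, we call SAK \emph{consistent} if, started at any step from any point, it converges to the projection of that point onto $\{u:Au=b\}$. The problem is to characterize the sequences for which this holds.

\section{Preliminaries}

\subsection{Limit theorems}

Besides the laws of large numbers, the law of the iterated logarithm and the Borel--Cantelli lemmas, we use the following facts. In (P1) and (P2), $d_k$ is $\F_{k+1}$-measurable and $\E[d_k|\F_k]=0$.

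\medskip
(P1) \cite[Ch.~2]{HH} If $1\le p\le2$, then $\sum_kd_k$ converges a.s.\ on the event $\{\sum_k\E[|d_k|^p|\F_k]<\infty\}$.

\medskip
(P2) (Burkholder--Rosenthal, \cite[Ch.~2]{HH}) For $\rho\ge2$ there is a constant $c_\rho$ such that
\[
\E\sup_t\Big|\sum_{k<t}d_k\Big|^\rho\le c_\rho\,\E\Big(\sum_k\E[d_k^2|\F_k]\Big)^{\rho/2}+c_\rho\sum_k\E|d_k|^\rho .
\]

(P3) (Baum--Katz, \cite[Ch.~6]{Gut}) Let $\zeta_j$ be IID and centred, with $\E|\zeta_1|^p<\infty$ for some $p\ge1$. Put $\zeta_l^*=\max_{j\le l}|\zeta_1+\dots+\zeta_j|$. Then $\sum_ll^{p-2}\Pr\{\zeta^*_l>\delta l\}<\infty$ for every $\delta>0$.

\subsection{Kaczmarz algorithm}

Since there are finitely many rows, there is $\sigma\in(0,1]$ such that, for every nonempty $S\subset[m]$,
\begin{equation}\label{eq:sigma}
\max_{i\in S}|\ip{a_i}{z}|\ge\sigma\|z\|\qquad\text{for all }z\in\operatorname{span}\{a_i:i\in S\}.
\end{equation}
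The next two lemmas are versions of the finite length and contraction estimates of \cite{GT,BT} that allow arbitrarily small stepsizes. The induction on dimension follows \cite{Mes}, and the reduction by convexity follows \cite{BT}.

\begin{lemma}\label{lem:length}
There is $K=K(A,\bar\eta)\ge1$ with the following property. Let $z_{j+1}=z_j-\theta_j\ip{a_{i_j}}{z_j}a_{i_j}$ for $0\le j<n$, with arbitrary $i_j\in[m]$ and $\theta_j\in[0,\bar\eta]$. Then the length $\ell=\sum_{j<n}\|z_{j+1}-z_j\|$ satisfies
\[
\ell^2\le K^2\big(\|z_0\|^2-\|z_n\|^2\big).
\]
\end{lemma}

\pf Every $z_j$ is affine in each $\theta_l$ separately, so $\ell^2+K^2\|z_n\|^2$ is convex in each $\theta_l$. It thus suffices to take $\theta_j\in\{0,\bar\eta\}$. After deleting idle steps we have $\theta_j\equiv\bar\eta$, and then
\begin{equation}\label{eq:step}
\|z_{j+1}-z_j\|^2=\kappa\big(\|z_j\|^2-\|z_{j+1}\|^2\big),\qquad\kappa:=\bar\eta/(2-\bar\eta).
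\end{equation}
Define $K_0=0$ and $K_d=K_{d-1}+2(K_{d-1}^2+\kappa)/\sigma$. We show by induction that $K_d$ works whenever the span $V$ of the rows used has dimension at most $d$. The case $d=0$ is trivial. The component of $z_j$ orthogonal to $V$ is constant and affects neither side, so assume $z_0\in V$.

Cut the orbit into consecutive phases, ending a phase as soon as the rows used in it span $V$. A final piece may remain, whose rows span a proper subspace of $V$. Consider a phase of length $l$ that leads from $z$ to $\tilde z$. Apply the induction hypothesis to all its steps but the last, and \eqref{eq:step} to the last. By Cauchy--Schwarz,
\[
l^2\le(K_{d-1}^2+\kappa)\big(\|z\|^2-\|\tilde z\|^2\big)\le2(K_{d-1}^2+\kappa)\|z\|\big(\|z\|-\|\tilde z\|\big).
\]
By \eqref{eq:sigma} and $\bar\eta\ge1$, some step $j$ of the phase satisfies
\[
\sigma\|z\|\le|\ip{a_{i_j}}{z}|\le\|z-z_j\|+\|z_{j+1}-z_j\|\le l .
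\]
Hence $l\le(K_d-K_{d-1})(\|z\|-\|\tilde z\|)$. These bounds telescope, and $\|z_0\|-\|z_n\|\le(\|z_0\|^2-\|z_n\|^2)^{1/2}$. The final piece has length at most $K_{d-1}(\|z_0\|^2-\|z_n\|^2)^{1/2}$. Adding the two contributions completes the induction. Take $K=K_r$. \done

\begin{lemma}\label{lem:sweep}
Let $q=(1-\sigma^2/(4K^2))^{1/2}$. Then $\|\Phi(t,s)z\|\le q^{n(s,t)}\|z\|$ for all $z\in\RA$.
\end{lemma}

\pf By nonexpansiveness it suffices to obtain the factor $q$ when $I=[s,t)$ is a sweep. Let $\ell$ be the length of the orbit $z_k=\Phi(k,s)z$, $s\le k\le t$. By \eqref{eq:sigma}, some row $i$ has $\tau_i(I)\ge1$ and $|\ip{a_i}{z}|\ge\sigma\|z\|$. So $\sigma\|z\|\le\ell+|\ip{a_i}{z_k}|$ for all $k\in I$. Average this over the visits to row $i$, with weights $\eta_k/\tau_i(I)$. We get $\sigma\|z\|\le\ell+\ell/\tau_i(I)\le2\ell$. Now apply Lemma~\ref{lem:length}. \done

\subsection{Test directions}

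Let $\V$ be the set of unit vectors in $\RA$ that are orthogonal to $r-1$ linearly independent rows. This set is finite, and we call its members \emph{test directions}. If $A$ has full row rank, then $\V=\{\pm v_1,\dots,\pm v_m\}$, where $v_i$ is orthogonal to every row except $a_i$. For $z\in\RA$ put
\[
\Gamma(z)=\Big\{c\in\R_+^{\V}:\ \sum_vc(v)v=z,\quad\sum_vc(v)|\ip{a_i}{v}|=|\ip{a_i}{z}|\ \text{ for all }i\Big\}.
\]
These are the decompositions of $z$ with no cancellation in any row. Their existence is Rockafellar's conformal decomposition into elementary vectors \cite{Roc}. We also need them to move in a Lipschitz way.

\begin{lemma}\label{lem:conf}
Each $\Gamma(z)$ is nonempty. There is $H=H(A)$ such that, for all $z,\tilde z\in\RA$ and $c\in\Gamma(z)$, some $\tilde c\in\Gamma(\tilde z)$ satisfies $\|c-\tilde c\|_1\le H\|z-\tilde z\|$.
\end{lemma}

\pf Choose signs $s_i\in\{\pm1\}$ with $s_i\ip{a_i}{z}\ge0$. The polyhedral cone $\{u\in\RA:s_i\ip{a_i}{u}\ge0\text{ for all }i\}$ contains $z$. It contains no line, because $A$ is injective on $\RA$, so it is generated by its extreme rays. On an extreme ray, $r-1$ independent constraints are active, so the unit generator lies in $\V$. Each function $|\ip{a_i}{\cdot}|$ is linear on the cone. Writing $z$ as a nonnegative combination of the generators therefore gives a point of $\Gamma(z)$.

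Hoffman's theorem \cite{Hof} says that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its constraints, where the constant depends only on the constraint matrix. The polyhedra $\Gamma(z)$ share one constraint matrix, and their right-hand sides are Lipschitz in $z$. Apply the theorem to $c$ and $\Gamma(\tilde z)$. \done

\section{The SAK Algorithm}

\subsection{Arbitrary measurements}

In this subsection $\{Z_k\},\{\eta_k\},\{\mathcal Y_k\}$ are arbitrary sequences. For a unit vector $v\in\RA$ and a window $I$, define the accumulated noise and excitation in direction $v$ by
\[
S_v(I)=\sum_{k\in I}\eta_k\varepsilon_k\ip{g_k}{v},\qquad T_v(I)=\sum_{k\in I}\eta_k|\ip{g_k}{v}|.
\]
For a finite or infinite interval $J$ put
\begin{equation}\label{eq:Delta}
\Delta(J)=\max_{v\in\V}\ \sup_{I\subset J}\frac{|S_v(I)|}{1+T_v(I)},\qquad\Delta_\infty=\lim_{s\to\infty}\Delta([s,\infty))\in[0,\infty],
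\end{equation}
where $I$ ranges over windows. Each direction is thus measured against its own clock $T_v$.

\begin{lemma}\label{lem:key}
Let $C=K+H(1+K)$. Every solution $\{e_k\}\subset\RA$ of \eqref{eq:err} satisfies, for all $s<t$,
\begin{align}
\Delta([s,t))&\le2\max_{s\le k\le t}\|e_k\|,\label{eq:lower}\\
\|e_t-\Phi(t,s)e_s\|&\le C\Delta([s,t)).\label{eq:upper}
\end{align}
\end{lemma}

\pf Summing \eqref{eq:err} over any window $I=[s,t)$ gives
\begin{equation}\label{eq:tele}
S_v(I)=\ip{v}{e_t-e_s}+\sum_{k\in I}\eta_k\ip{g_k}{e_k}\ip{g_k}{v}.
\end{equation}
So $|S_v(I)|\le(2+T_v(I))\max_{s\le k\le t}\|e_k\|$. Applying this to all subwindows proves \eqref{eq:lower}.

For \eqref{eq:upper}, write $\Delta=\Delta([s,t))$ and fix a unit vector $z\in\RA$. Define the adjoint orbit by $z_t=z$ and $z_k=P_kz_{k+1}$. By \eqref{eq:err} and the symmetry of $P_k$,
\begin{equation}\label{eq:dual}
\ip{z}{e_t-\Phi(t,s)e_s}=\sum_{k=s}^{t-1}\eta_k\varepsilon_k\ip{g_k}{z_{k+1}}.
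\end{equation}
Read backwards, $\{z_k\}$ is a noise-free Kaczmarz orbit. Lemma~\ref{lem:length} gives
\begin{equation}\label{eq:adj}
\sum_{k=s}^{t-1}\eta_k|\ip{g_k}{z_{k+1}}|=\sum_{k=s}^{t-1}\|z_k-z_{k+1}\|\le K .
\end{equation}
Start from $c_t=0\in\Gamma(0)$ and use Lemma~\ref{lem:conf} to choose $c_k\in\Gamma(z_{k+1})$ successively for $k=t-1,\dots,s$. By \eqref{eq:adj},
\begin{equation}\label{eq:bv}
\sum_{k=s}^{t-1}\|c_k-c_{k+1}\|_1\le H(1+K).
\end{equation}

Fix $v\in\V$. For $y>0$, the level set $U(y)=\{k\in[s,t):c_k(v)>y\}$ is a disjoint union of $j(y)$ windows, where $j(y)$ counts the $k\in[s,t)$ with $c_k(v)>y\ge c_{k+1}(v)$. By \eqref{eq:Delta},
\[
\Big|\sum_{k\in U(y)}\eta_k\varepsilon_k\ip{g_k}{v}\Big|\le\Delta\Big(j(y)+\sum_{k\in U(y)}\eta_k|\ip{g_k}{v}|\Big).
\]
Integrating over $y>0$ yields
\[
\Big|\sum_{k=s}^{t-1}c_k(v)\eta_k\varepsilon_k\ip{g_k}{v}\Big|\le\Delta\sum_{k=s}^{t-1}\Big(|c_k(v)-c_{k+1}(v)|+\eta_kc_k(v)|\ip{g_k}{v}|\Big).
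\]
Now sum over $v$. Since $\sum_vc_k(v)v=z_{k+1}$, the sum of the left sides dominates \eqref{eq:dual}. Since $g_k$ is a row, the definition of $\Gamma$ gives $\sum_vc_k(v)|\ip{g_k}{v}|=|\ip{g_k}{z_{k+1}}|$. By \eqref{eq:adj} and \eqref{eq:bv}, the right sides add up to at most $C\Delta$. Taking the supremum over $z$ proves \eqref{eq:upper}. \done

Let $\bar x_k$ be the noise-free iterates, obtained from \eqref{eq:sak} with the same $x_0$, schedule and stepsizes, and with $b(Z_{k+1})$ in place of $\mathcal Y_{k+1}$.

\begin{theorem}\label{thm:main}
The constants $C<\infty$ and $q<1$ depend only on $A$ and $\bar\eta$, and the following hold for all schedules, stepsizes and measurements.
\begin{enumerate}
\item[(i)] For all $0\le s<t$,
\begin{gather*}
\tfrac12\Delta([0,t))\le\max_{k\le t}\|x_k-\bar x_k\|\le C\Delta([0,t)),\\
\|x_t-x^*\|\le q^{n(s,t)}\|x_s-x^*\|+C\Delta([s,t)).
\end{gather*}
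\item[(ii)] The iterates converge to a point that satisfies the equation of every persistent row if and only if $\Delta_\infty=0$.
\item[(iii)] Under (E),
\[
\tfrac12\Delta_\infty\le\limsup_{k\to\infty}\|x_k-x^*\|\le C\Delta_\infty .
\]
\item[(iv)] SAK is consistent if and only if (E) holds and $\Delta_\infty=0$. Equivalently, for every $v\in\V$ the scalar recursion
\begin{equation}\label{eq:scalar}
u_{k+1}=u_k+\eta_k\ip{g_k}{v}\big(\varepsilon_k-\ip{g_k}{v}u_k\big)
\end{equation}
tends to zero from every starting step and value.
\end{enumerate}
\end{theorem}

\pf (i) The difference $x_k-\bar x_k$ solves \eqref{eq:err} with initial value zero, so the first line is Lemma~\ref{lem:key}. The second follows from \eqref{eq:upper} and Lemma~\ref{lem:sweep}.

(ii) Let $\Delta_\infty=0$. By Lemma~\ref{lem:length}, the orbit $z_k=\Phi(k,s)e_s$ has finite length, and hence a limit $z^{(s)}$. Its length is $\sum_k\eta_k|\ip{g_k}{z_k}|$, so $z^{(s)}$ is orthogonal to every persistent row. By \eqref{eq:upper}, $\limsup_t\|e_t-z^{(s)}\|\le C\Delta([s,\infty))$, which tends to zero as $s\to\infty$. Thus $\{e_t\}$ is Cauchy, and its limit $\lim_sz^{(s)}$ is orthogonal to every persistent row.

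Conversely, let $e_k$ converge to such a vector, and consider \eqref{eq:tele} as $s\to\infty$, uniformly in $t$. The first term is $o(1)$. Visits to persistent rows contribute $o(1)T_v(I)$. Visits to the other rows contribute $o(1)$, since their stepsizes are summable and $e_k$ is bounded. So $\Delta_\infty=0$.

(iii) The lower bound follows from \eqref{eq:lower}. For the upper bound, let $t\to\infty$ and then $s\to\infty$ in (i).

(iv) In view of (iii), the first claim needs only the necessity of (E). Suppose (E) fails. Take a unit $v\in\RA$ orthogonal to all persistent rows, and $s$ with $\sum_{k\ge s}\eta_k|\ip{g_k}{v}|\le\frac12$. Step $k$ changes $\ip{v}{\Phi(k,s)v}$ by at most $\eta_k|\ip{g_k}{v}|$, so $\|\Phi(t,s)v\|\ge\frac12$ for all $t\ge s$. The runs started at step $s$ from $x$ and from $x+v$ have the same target but stay $\frac12$ apart. So SAK is not consistent.

For the second claim put $\beta_k=\ip{g_k}{v}$. Recursion \eqref{eq:scalar} is SAK for the $1\times1$ system $u=0$, with stepsizes $\eta_k\beta_k^2$ and measurements $\varepsilon_k/\beta_k$ (zero if $\beta_k=0$). Its accumulated noise is $S_v(I)$. Its excitation $\sum_I\eta_k\beta_k^2$ is within constant factors of $T_v(I)$, because $\beta_k$ takes finitely many values. By the first claim, all the recursions \eqref{eq:scalar} are consistent exactly when $\Delta_\infty=0$ and no $v\in\V$ is orthogonal to all persistent rows. The latter condition is (E), since rows that fail to span $\RA$ lie in the span of $r-1$ independent rows. \done

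It is often enough to examine each row separately. Put
\[
\Delta^i(J)=\sup_{I\subset J}\frac{\big|\sum_{k\in I}\eta_k\varepsilon_k\mathbf 1\{Z_{k+1}=i\}\big|}{1+\tau_i(I)},\qquad\Delta^i_\infty=\lim_{s\to\infty}\Delta^i([s,\infty)).
\]
For $I\subset J$, splitting $S_v(I)$ by rows gives $|S_v(I)|\le(m+T_v(I))\max_i\Delta^i(J)$. Hence
\begin{equation}\label{eq:rows}
\Delta(J)\le m\max_i\Delta^i(J).
\end{equation}
If $A$ has full row rank, the direction $v_i$ sees only row $i$, so also $\Delta(J)\ge|\ip{a_i}{v_i}|\,\Delta^i(J)$. Apply Theorem~\ref{thm:main}(iv) in dimension one to each row. We find that \emph{for full row rank, SAK is consistent if and only if each of the $m$ running averages}
\[
y_{k+1}(i)=y_k(i)+\eta_k\mathbf 1\{Z_{k+1}=i\}\big(\mathcal Y_{k+1}-y_k(i)\big)
\]
\emph{tends to $b(i)$ from every starting step and value.} The way the rows are interleaved then plays no role.

\subsection{Martingale noise}

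Let $\{\F_k\}$ be a filtration for which $\mathcal Y_k$ is $\F_k$-measurable. A schedule is \emph{non-anticipating} if $Z_{k+1}$ is $\F_k$-measurable. It may be randomized, and it may be chosen by an adversary who sees the whole past.

\begin{theorem}\label{thm:mart}
Let the schedule be non-anticipating and let $\eta_k$ be $\F_k$-measurable. Suppose that, for some $p>1$ and $M<\infty$, almost surely
\[
\E[\varepsilon_k|\F_k]=0,\qquad\E[|\varepsilon_k|^p|\F_k]\le M,\qquad\sum_k\eta_k^p<\infty .
\]
Then $\Delta_\infty=0$ a.s. Hence $x_k$ converges a.s., and its limit is $x^*$ a.s.\ on the event (E).
\end{theorem}

\pf By \eqref{eq:rows} it suffices to show $\Delta^i_\infty=0$ for a fixed $i$. Put $w_k=\eta_k\mathbf 1\{Z_{k+1}=i\}$. The $\F_k$-measurable weights $w_k\mathbf 1\{\sum_{j\le k}w_j^p\le n\}$ agree with $w_k$ for all $k$ on an event whose probability tends to one with $n$. We may therefore assume that $\sum_kw_k^p$ is bounded by a constant.

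Let $\xi_k=w_k\varepsilon_k$. By (P1), $\sum_k\xi_k$ converges a.s.\ if $p\le2$, and for any $p$ it converges a.s.\ on $\{\sum_kw_k<\infty\}$. Convergence of this series gives $\Delta^i_\infty=0$. It remains to treat $p>2$ on the event $\{\sum_kw_k=\infty\}$.

Let $\tilde\xi_k=\xi_k\mathbf 1\{|\xi_k|\le1\}$ and $d_k=\tilde\xi_k-\E[\tilde\xi_k|\F_k]$. Then $\sum_k\E|\xi_k-d_k|\le2\sum_k\E|\xi_k|^p<\infty$, so we may replace $\xi_k$ by $d_k$. For $j\ge0$ define
\[
B_j=\Big\{k:\ j\le\sum_{l<k}w_l<j+1\Big\},\qquad Q_j=\sup_t\Big|\sum_{k<t,\ k\in B_j}d_k\Big|.
\]
The event $\{k\in B_j\}$ lies in $\F_k$, and $\sum_{B_j}w_k\le3$. With $\rho=2p-2\ge p$ we have
\[
\E[d_k^2|\F_k]\le M^{2/p}w_k^2,\qquad\E[|d_k|^\rho|\F_k]\le2^\rho Mw_k^p,\qquad\Big(\sum_{B_j}w_k^2\Big)^{p-1}\le3^{p-2}\sum_{B_j}w_k^p,
\]
the last by H\"older's inequality. By (P2), $\E Q_j^\rho$ is at most a constant times $\E\sum_{B_j}w_k^p$. This is summable in $j$, so $Q_j\to0$ a.s. A window $I$ meets at most $\sum_Iw_k+2$ blocks, and block $B_j$ contributes at most $2Q_j$ to $|\sum_Id_k|$. When $\sum_kw_k=\infty$, late windows meet only blocks of large index. Thus $\Delta^i_\infty=0$. \done

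In the setting of \cite{TBM}, take $p=2$ and let $\F_k$ be generated by $Z_1,\dots,Z_{k+1}$ and the first $k$ measurement vectors. Under IID selection with positive probabilities, $\tau_i([0,\infty))$ is a sum of independent, bounded, nonnegative terms whose means have infinite sum. So every row is a.s.\ persistent, and we recover Theorem 2 of \cite{TBM}.

\subsection{IID measurements}\label{sec:iid}

Now let $\mathcal Y_{k+1}=Y_{k+1}(Z_{k+1})$, where $Y_{k+1}$ is $\F_{k+1}$-measurable, independent of $\F_k$, and distributed as a vector $Y$. We assume only that $Y$ is integrable with $\E Y=b$. Let $\bar\eta\ge\gamma_1\ge\gamma_2\ge\cdots$, with $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. Write $\nu_i(k)=\#\{j\le k:Z_j=i\}$. The \emph{global clock} uses $\eta_k=\gamma_{k+1}$. The \emph{local clock} uses $\gamma_n$ at the $n$-th visit to each row.

Under a non-anticipating schedule, the errors $\zeta^i_1,\zeta^i_2,\dots$ at successive visits to row $i$ are IID copies of $Y(i)-b(i)$, by Doob's optional skipping theorem \cite{Doob}. If the visits stop, we continue the sequence with independent copies. For $\delta>0$ put
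\[
R^i_n(\delta)=\max_U\Big(\Big|\sum_{j\in U}\zeta^i_j\Big|-\delta|U|\Big),
\]
where $U$ ranges over the intervals in $[n]$, including the empty one. The law of $R_n^i(\delta)$ does not depend on the schedule. Cutting $[Dn]$ into $D$ equal parts shows that
\begin{equation}\label{eq:sub}
\Pr\{R^i_{Dn}(\delta)>Dy\}\le D\Pr\{R^i_n(\delta)>y\}.
\end{equation}
Let $\mathcal D=\{1,2,4,8,\dots\}$.

\begin{theorem}\label{thm:iid}
The following are equivalent.
\begin{enumerate}
\item[(a)] For some IID schedule, independent of $\{Y_k\}$ and with all $\lambda_i=\Pr\{Z_1=i\}$ positive, and for some $x_0$, SAK with the global clock converges to $x^*$ with positive probability.
\item[(b)] $\sum_{n\in\mathcal D}\Pr\{\gamma_nR^i_n(\delta)>\delta\}<\infty$ for all $i\in[m]$ and $\delta>0$.
\item[(c)] For every non-anticipating schedule, either clock and every $x_0$, SAK converges a.s., and its limit is $x^*$ a.s.\ on the event (E).
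\end{enumerate}
If $\gamma_n\asymp n^{-1/p}$ with $p\ge1$, these statements hold if and only if $\E\|Y\|^p<\infty$.
\end{theorem}

\pf We fix a row $i$ and drop it from the notation for $\zeta$ and $R$.

(c)$\Rightarrow$(a). As noted above, an IID schedule satisfies (E) a.s.

(b)$\Rightarrow$(c). Fix $\delta>0$. By \eqref{eq:sub} and Borel--Cantelli, a.s.\ $\gamma_nR_{4n}(\delta)\le4\delta$ for all large $n\in\mathcal D$. Taking $n\le s<2n$ gives $\gamma_sR_{2s}(\delta)\le4\delta$ for all large $s$. It follows that a.s., for all large $s$ and all $t\ge s$,
\begin{equation}\label{eq:forward}
\Big|\sum_{j=s}^t\zeta_j\Big|\le\delta(t-s+1)+\frac{4\delta}{\gamma_s}.
\end{equation}
Indeed, for $t\le2s$ this is the bound on $R_{2s}(\delta)$, and for $t>2s$ it follows from the strong law.

Let $w_n$ be the stepsize at the $n$-th visit to row $i$. For either clock, $w_n$ is nonincreasing and $w_n\le\gamma_n$. For $0<y<w_s$, the set $\{j\in[s,t]:w_j>y\}$ is an interval starting at $s$. Apply \eqref{eq:forward} to it and integrate over $y$:
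\[
\Big|\sum_{j=s}^tw_j\zeta_j\Big|\le\delta\sum_{j=s}^tw_j+4\delta\frac{w_s}{\gamma_s}\le4\delta\Big(1+\sum_{j=s}^tw_j\Big).
\]
So $\Delta^i_\infty\le4\delta$; this is trivial if the row is visited finitely often. As $\delta$ and $i$ are arbitrary, \eqref{eq:rows} and Theorem~\ref{thm:main} give (c).

(a)$\Rightarrow$(b). Fix $D\in\mathcal D$ with $D\ge4/\lambda_i$. Let $\delta>0$ and $\delta'=\delta/(5D)$. By \eqref{eq:err}, $\varepsilon_kg_k=(e_{k+1}-e_k)/\eta_k+\ip{g_k}{e_k}g_k$. Summation by parts gives, for each window $I\subset[Dn,2Dn)$,
\[
\Big\|\sum_{k\in I}\varepsilon_kg_k\Big\|\le\Big(|I|+\frac2{\gamma_{2Dn}}\Big)\sup_{k\ge Dn}\|e_k\|.
\]
Let $G_n$ be the event that the left side exceeds $\delta'(|I|+1/\gamma_{2Dn})$ for some such window. If $e_k\to0$, only finitely many $G_n$ occur. The events $G_n$, $n\in\mathcal D$, are independent. So (a) implies $\sum_{n\in\mathcal D}\Pr(G_n)<\infty$.

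Next we isolate row $i$. By the law of large numbers in $L^1$, there is $B>0$ with $\E|\zeta^l_1+\dots+\zeta^l_j|\le\delta'j+B/m$ for all $j$ and all rows $l$. Compute $R_n(\delta)$ from the first $n$ visits to row $i$ from step $Dn$ on. The errors at these visits are independent of the schedule and the errors at visits to other rows. Condition on values of these $n$ errors for which $\gamma_{2Dn}R_n(\delta)>\delta$, and let $U$ attain the maximum. Let $I$ be the shortest window containing the visits numbered by $U$. Let $\xi$ be the sum of $\varepsilon_kg_k$ over the visits to other rows in $I$.

The waiting times for row $i$ are geometric with mean at most $D/4$. Given the schedule, $\|\xi\|$ has mean at most $\delta'|I|+B$. By Markov's inequality, each of the following fails with probability at most $\frac14$:
\[
\text{the $n$ visits occur before step }2Dn,\qquad|I|\le D|U|,\qquad\|\xi\|\le4(\delta'|I|+B).
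\]
When all three hold,
\[
\Big\|\sum_{k\in I}\varepsilon_kg_k\Big\|>\delta|U|+\frac{\delta}{\gamma_{2Dn}}-\|\xi\|\ge\delta'|I|+\frac{\delta}{\gamma_{2Dn}}-4B .
\]
Since $\gamma_n\to0$, this implies $G_n$ for large $n$. Thus $\Pr\{\gamma_{2Dn}R_n(\delta)>\delta\}\le4\Pr(G_n)$ for large $n$, and these probabilities are summable over $\mathcal D$ for every $\delta>0$. Finally, $R_n$ is nonincreasing in $\delta$, so \eqref{eq:sub} gives
\[
\Pr\{\gamma_{2Dn}R_{2Dn}(\delta)>\delta\}\le2D\Pr\big\{\gamma_{2Dn}R_n\big(\tfrac{\delta}{2D}\big)>\tfrac{\delta}{2D}\big\}.
\]
This proves (b).

Now let $\gamma_n\asymp n^{-1/p}$. If (b) holds, \eqref{eq:forward} with $s=t$ and $\delta=1$ shows that a.s.\ $|\zeta_n|\le1+4/\gamma_n$ for all large $n$. By the second Borel--Cantelli lemma, $\E|\zeta_1|^p<\infty$.

Conversely, assume this moment is finite. Put $h=\lceil n^{1/p}\rceil$, take $L\ge1$ with $\gamma_nh\le L$ for all $n$, and now let $\delta'=\delta/(4L)$. Cover $[n]$ by at most $2h^{p-1}$ consecutive blocks of length $h$. Suppose that in each block all sums from the start of the block have modulus at most $\delta'h$. An interval $U$ meets at most $|U|/h+2$ blocks, so $|\sum_U\zeta_j|\le2\delta'|U|+4\delta'h$. Then $\gamma_nR_n(\delta)\le\delta$. Hence
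\[
\Pr\{\gamma_nR_n(\delta)>\delta\}\le2h^{p-1}\Pr\{\zeta^*_h>\delta'h\}\le4\sum_{l=h}^{2h-1}l^{p-2}\Pr\{\zeta^*_l>\delta'l/2\}.
\]
Each $l$ lies in $[h,2h)$ for a bounded number of $n\in\mathcal D$, so (P3) gives (b). \done

In particular, a finite mean suffices for stepsizes $1/k$. The stepsizes $k^{-1/p}$ lie just outside the $p$-summable range. For martingale noise they can fail, and \cite{NNNM} points to the IID case as a remaining question. Theorem~\ref{thm:iid} answers it for SAK. For a single row, this moment threshold is the classical one for delayed sums; see \cite{Lai}.

\section{Extensions}

\begin{enumerate}

\item \emph{Biased measurements.} The functional $\Delta_\infty$ is subadditive in $\{\varepsilon_k\}$ and is at most $\limsup_k|\varepsilon_k|$. Suppose an arbitrary bias $\beta_k$ is added to noise that satisfies Theorem~\ref{thm:mart} or Theorem~\ref{thm:iid}(b). Then $\limsup_k\|x_k-x^*\|\le C\limsup_k|\beta_k|$ a.s.\ on (E). A vanishing bias is harmless, however slowly it decays.

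\item \emph{Other limits.} The vector $b$ does not appear in \eqref{eq:sak}. For any $x^\circ\in x_0+\RA$ we may take $b=Ax^\circ$ in Theorem~\ref{thm:main}. Under (E), part (iii) then decides whether $x_k\to x^\circ$. This applies also when the mean measurements form an inconsistent system.

\item \emph{Rates.} With local clocks, SAK can attain the rate of the sample mean on the least observed row, however rarely that row is seen. Let $\psi(n)=(n^{-1}\log\log n)^{1/2}$, and let $q$ be the constant of Lemma~\ref{lem:sweep} for $\bar\eta=1$.

\begin{theorem}\label{thm:rate}
In the setting of Section~\ref{sec:iid}, let $A$ have full row rank, $\E\|Y\|^2<\infty$ and $\operatorname{Var}Y(1)>0$. Use the local clock with $\gamma_n=\min(1,\alpha/n)$, where $\alpha>1/\log(1/q)$. Let the schedule be non-anticipating. Suppose that a.s.\ $\nu_1(k)\to\infty$ and each ratio $\nu_i(k)/\nu_1(k)$ is asymptotically equivalent to a positive nondecreasing sequence. Then a.s.
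\[
0<\limsup_{k\to\infty}\frac{\|x_k-x^*\|}{\psi(\nu_1(k))}<\infty .
\]
\end{theorem}

\pf The law of the iterated logarithm and summation by parts give $\sup_{n\le s\le t}|\sum_{j=s}^t\zeta^i_j/j|=O(\psi(n))$. Each $\nu_i/\nu_1$ is eventually bounded away from zero, so \eqref{eq:rows} yields $\Delta([k,\infty))=O(\psi(\nu_1(k)))$. Let $k_n$ be the first $k$ with $\nu_1(k)\ge e^{2n/\alpha}$. For every $i$,
\[
\tau_i([k_n,k_{n+1}))=\alpha\log\frac{\nu_i(k_{n+1})}{\nu_i(k_n)}+o(1)\ge2-o(1).
\]
These windows are therefore eventually sweeps. By Theorem~\ref{thm:main}(i),
\[
\|e_{k_{n+1}}\|\le q\|e_{k_n}\|+O\big(e^{-n/\alpha}\sqrt{\log n}\big).
\]
As $q<e^{-1/\alpha}$, we get $\|e_{k_n}\|=O(e^{-n/\alpha}\sqrt{\log n})$. Theorem~\ref{thm:main}(i) extends this to all $k\in[k_n,k_{n+1})$, which is the upper bound.

For the lower bound, suppose $\|e_k\|=o(\psi(\nu_1(k)))$. Take $v$ with $\ip{a_1}{v}=1$ and $\ip{a_i}{v}=0$ for $i\ne1$. Then $\ip{v}{e_k}$ changes only at visits to row 1. Let $u_n$ be its value after the $n$-th visit, and let $\rho_n$ be the value of $\ip{a_1}{e_k}$ just before that visit. Both are $o(\psi(n))$, and $\zeta^1_n=\rho_n+(n/\alpha)(u_n-u_{n-1})$ for large $n$. Summing by parts gives $\sum_{j\le n}\zeta^1_j=o(n\psi(n))$. By the law of the iterated logarithm this has probability zero. \done

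\item \emph{Constants.} The bound on $K$ given by Lemma~\ref{lem:length} is doubly exponential in the rank, and $C$ and the threshold for $\alpha$ inherit this. We do not claim that these constants are sharp. The convergence criteria do not depend on their size.

\end{enumerate}

\section{Examples}

The first example illustrates the schedules that are covered. The others show that the form of the criterion and the remaining hypotheses are needed.

\medskip\noindent\textbf{A path seen only in bursts.}
Let $A$ have full row rank, $m\ge2$ and $\eta_k=1/(k+1)$. Take integers $t_j\ge1$ with $t_{j+1}/t_j\to\infty$ as fast as desired. Visit row $m$ throughout each window $[t_j,2t_j)$, and cycle through the other rows at all other steps. Each burst gives row $m$ total stepsize at least $\frac12$, and all rows are persistent. By Theorem~\ref{thm:iid}, $x_k\to x^*$ a.s.\ for all integrable IID measurements. Yet row $m$ has lower frequency zero. At $k=t_{j+1}$, the condition number of $\sum_{l<k}g_lg_l'$ on $\RA$ is at least $t_{j+1}/(2mt_j)$, which can be $k^{1-o(1)}$. The frequency conditions of \cite{TBM,Bor,YWS} and the condition of \cite{YZ} then all fail.

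\medskip\noindent\textbf{No test direction can be omitted.}
Fix $v_0\in\V$. Number the rows so that $a_1,\dots,a_{r-1}$ are independent and orthogonal to $v_0$, while $\ip{a_r}{v_0}\neq0$. In round $n$, visit rows $1,\dots,r-1$ with stepsize $1$ and error $0$, and then row $r$ with stepsize $1/n$ and error $1$. Condition (E) holds. For any unit $v\in\RA$ other than $\pm v_0$, the number $c=\sum_{i<r}|\ip{a_i}{v}|$ is positive. A window after round $n$ with $j$ visits to row $r$ has $|S_v|\le j/n$ and $T_v\ge c(j-1)$. So the ratio in \eqref{eq:Delta} is $O(1/n)$ for each such $v$. But $|S_{v_0}|=T_{v_0}$ is unbounded on late windows, so $\Delta_\infty=1$ and $x_k\not\to x^*$.

\medskip\noindent\textbf{With dependent rows, the row-wise condition is not necessary.}
Take $a_1=(1,0)'$, $a_2=(0,1)'$ and $a_3=(1,1)'/\sqrt2$. In round $n$, visit rows 1 and 2 with stepsize $\frac12$ and error $0$, and row 3 with stepsize $1/n$ and error $1$. Then $\Delta^3_\infty=1$. A window after round $n$ with $j$ visits to row 3 has $|S_v|\le j/n$ and $T_v\ge(j-1)/2$ for every unit $v$. So $\Delta_\infty=0$ and SAK is consistent.

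\medskip\noindent\textbf{The set of rows must be finite.}
Any infinite set of unit rows in $\R^N$ contains pairs $a\ne\tilde a$ with $\theta=\|a-\tilde a\|$ arbitrarily small. Alternate between them with stepsize $1$ and errors $0$ and $\sqrt\theta$. This is alternating projection between two intersecting hyperplanes, so $e_k$ approaches a point $e$ with $\ip{a}{e}=0$ and $\ip{\tilde a}{e}=\sqrt\theta$. Such a point has norm at least $\theta^{-1/2}$. Concatenate long runs of this kind with $\theta\to0$, and insert an error-free pass through a fixed basis of rows between them. Then (E) holds and $\varepsilon_k\to0$, so the ratio in \eqref{eq:Delta} tends to zero uniformly over all unit vectors. The iterates are nevertheless unbounded.

\medskip\noindent\textbf{Monotone stepsizes are needed in Theorem~\ref{thm:iid}.}
Let $A$ be the $2\times2$ identity and let the errors be independent uniform signs. Let round $n$ consist of one large step $\beta_n=(\log(n+2))^{-1/2}$, followed by $n^2$ small steps of size $n^{-2}$. The small steps are square summable, so their noise forms an a.s.\ convergent series in each row. Under IID selection, Chebyshev's inequality and Borel--Cantelli show that the small steps of every late round give row $i$ total stepsize at least $\lambda_i/2$. The large steps from round $n$ on therefore contribute $O(\beta_n)$ to $\Delta^i$, and SAK converges to $x^*$ a.s.

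Now give all large steps to row 1 and all small steps to row 2. Condition (E) still holds. A run of $\lceil2/\beta_n\rceil$ errors equal to $+1$ in row 1, starting at round $n$, has probability $2^{-O(\sqrt{\log n})}$. By Borel--Cantelli applied to disjoint stretches, such runs occur infinitely often. Each late run has total stepsize at least $1$. Hence $\Delta_\infty\ge\frac12$, and a.s.\ $x_k\not\to x^*$.

\end{document}
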